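# Rough Forecasts Make Binary Search Trees Almost Dynamically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a learning-augmented binary search tree (BST) that receives a rough forecast of $m\ge n$ accesses to $n$ keys and serves the true sequence $X$ at expected cost
$$O\Big(\log\alpha(n)\cdot \mathrm{OPT}(X)+\sum_t\log(2+\eta_t)\Big).$$
Here $\mathrm{OPT}(X)$ is the cost of the best offline BST with rotations, $\alpha$ is the inverse Ackermann function, and $\eta_t$ is the timing error of access $t$ after the best monotone realignment of the forecast's clock. The same tree is $O(1)$-competitive up to the error term and an additive $O(\log^* n)$ per access. Earlier learning-augmented BSTs reach static optimality or the working-set bound, and the best published ratio without predictions is $O(\log\log n)$. Up to the factor $\log\alpha(n)$, this answers the question of Chen and Chen whether rough predictions can yield dynamic optimality.

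The main step is a structural theorem. At an inverse-Ackermann overhead, any BST execution can be rebuilt so that a key has expected depth about $\log d$ whenever it is within distance $d$ of an access, in time and in key space. It follows that the offline optimum is nearly invariant under perturbations with a bounded logarithmic moment.

## 1 Introduction

An algorithm with predictions [MV20] should be close to optimal when its advice is good, and should degrade slowly as the advice gets worse. Lin, Luo and Woodruff [LLW22] brought this program to binary search trees. Chen and Chen [CC22] then showed that very crude estimates of frequencies or reuse distances give static optimality and the working-set bound on all inputs. They asked which predictions could lead further: to the finger bounds, the unified bound, or dynamic optimality.

The finger bounds and the unified bound are now known to need no predictions [CQW26]. Dynamic optimality is the item that remains. An exact forecast achieves it trivially, because the tree can replay an optimal execution. But such an execution is tailored to one order of accesses. It gives no useful guarantee for a key that is requested well before or after its planned time. This leads to two questions.

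- Can one follow a nearly optimal execution and pay only $\log\eta$ for an access that is $\eta$ steps off, for all $\eta$ at once?
- How much can the optimal cost itself change when the accesses are perturbed?

We answer both up to an inverse-Ackermann factor. Write $\lg d:=\log_2(2+\min\{d,n\})$. Our bounds use an integer parameter $L\ge2$ and the factor $\lambda:=1+\log_2\alpha(n,L)$, where $\alpha(n,L)$ is defined in Section 2. Two settings are of most interest:

- For $L=2$ we have $\lambda=1+\log_2\alpha(n)$.
- For $L\ge\log^* n$ we have $\lambda\le3$.

Our main tool is the following theorem, proved in Section 3.

**Theorem 1.1.** [Forecast-Respecting Trees] *Suppose $Y=(y_1,\dots,y_m)$ has a BST execution of cost $C$.*

*(i) There is a random sequence of BSTs $T_1,\dots,T_m$ with total restructuring cost $O(\lambda C)$ such that, for all times $t$ and $i$,*
$$\mathbb E[\mathrm{depth}_{T_t}(y_i)]=O(L+\lg|t-i|).$$
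*Every key has expected depth $O(L+\lg n)$ in every $T_t$.*

*(ii) There is such a sequence with restructuring cost $O(\lambda^2C)$ such that, for all times $t,i$ and all keys $x$,*
$$\mathbb E[\mathrm{depth}_{T_t}(x)]=O\big(\lambda(L+\lg|t-i|)+\lg|x-y_i|\big).$$

**Remark 1.2.** These trees depend only on the forecast, and they can be computed from the given execution in polynomial time. In the language of [CC22], they respect the score "distance to the nearest predicted access". That score changes for many keys at every step, yet the restructuring cost stays close to $C$.

**Rough Access Times.** The oracle announces a forecast $Y\in[n]^m$. When the true access $x_t$ arrives, it is *paired* with an unused position $\pi(t)$ of the forecast that holds the same key, or it is declared unpaired. Any online pairing is allowed. One choice needs no further advice: pair the $c$-th access to a key with its $c$-th occurrence in $Y$. If $U$ accesses are unpaired, the error is
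$$\mathrm{Err}:=U\lg n+\min_{\varphi}\sum_{t\text{ paired}}\lg|\pi(t)-\varphi(t)|,$$
where $\varphi:[m]\to[m]$ ranges over nondecreasing maps. The map $\varphi$ is unknown to the algorithm. It makes drift free, so an access that is missing or far out of place is not also charged to the accesses that it shifts.

**Informal Theorem 1.3.** [Near Dynamic Optimality] *One randomized online BST has expected cost both*
$$O\big(\log\alpha(n)\cdot\mathrm{OPT}(X)+\mathrm{Err}\big)\qquad\text{and}\qquad O\big(\mathrm{OPT}(X)+m\log^*n+\mathrm{Err}\big).$$

The benchmark is the optimum for the true sequence, not for the forecast. We prove the theorem in Section 4. Section 4.1 derives the stability of $\mathrm{OPT}$. Section 4.2 shows that a treap which updates only the accessed key's priority cannot achieve these bounds with any oracle.

**Rough Keys.** The forecast may also name keys that are only close to the true ones. Section 5 treats this case.

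**Informal Theorem 1.4.** [Errors in Keys and Times] *Suppose access $t$ is mispredicted by $\eta_t$ in time and by $\xi_t$ in key. Then the second bound of Theorem 1.3 can be achieved with error term $\sum_t\lg(\eta_t+\xi_t)$. The first can be achieved with one more factor of $\log\alpha(n)$.*

These results have three limits. We do not remove the factor $\log\alpha(n)$. Our oracle is stronger than those of [CC22], since it forecasts a whole window of accesses. Finally, as is usual in the BST model, we charge only for touched nodes, and the planning step in Theorems 1.3 and 1.4 uses exhaustive search.

**Outline.** Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 builds the forecast-respecting trees. Sections 4 and 5 turn them into online algorithms.

### 1.1 Related Works

**Learning-augmented Algorithms.** Search structures with predicted frequencies or reuse distances appear in [LLW22; CC22; CCSC25; ZKH24; FNSZZ24]. Predicted update sequences with timing errors have been studied for dynamic graph problems [BFNP24; LS24]. A sum of logarithmic displacements is the error measure in sorting with predictions [BC23]. Mikkelsen [Mik16] shows that $o(m)$ bits of advice can give an $O(1)$-competitive BST only if a randomized one exists without advice.

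**Dynamic Optimality Conjecture.** The conjecture is due to Sleator and Tarjan [ST85]. Tango trees are $O(\log\log n)$-competitive [DHIP07], as is Greedy [Lew26], and splay trees come close to this ratio [CHH+26]. The unified bound [Iac01] charges an access for its distance to an earlier access. It was long known for BSTs only with an additive $\log\log n$ per access [DS09], which Cao, Qi and Wang removed [CQW26]. We instead charge for the distance to a forecast, whose execution may exploit arbitrary structure and must be preserved. A different robustness question for $\mathrm{OPT}$, its behavior under interleaving, is settled up to a factor $\log\log n$ in [BGH+26].

**Balanced and Catenable Trees.** Section 3.2 builds trees with fast access near both ends under joins and their undoing. The closest earlier structures are the catenable sorted lists of Kaplan and Tarjan [KT96], which join in doubly logarithmic time, and Ganardi's finger search in grammars [Gan21]. We also borrow the following ideas.

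- Doubly exponential tiers are used in [Iac01; DS09; CC22], and a random shift of them in [Der09].
- Heavy paths stored as biased stacks come from Bose, Collette, Fagerberg and Langerman [BCFL12].
- The Ackermann recursion follows the one for range products [Yao82; AS87].
- The symmetry between keys and time was found in [DHIKP09]. Our depth-preserving form of it uses the node-copying idea of [DSST89].

## 2 Preliminaries

The keys are $[n]$, and sequences have length $m\ge n\ge2$. We use the BST model of [DHIKP09]. To serve $x$, an algorithm touches a connected set of nodes containing the root and $x$, rearranges this set, and pays its size. $\mathrm{OPT}(X)\ge m$ is the least total cost, with a free initial tree. Our algorithms can set up their initial tree at cost $n$. Inputs are fixed independently of the algorithm's coins.

A *subtree* is a node together with all its descendants. It is identified by its contents and its shape. For BSTs $T$ and $T'$, let $\delta(T,T')$ count the keys whose subtrees differ. These keys form a set closed under ancestors in both trees, so either tree can be turned into the other at cost $\delta(T,T')$. The *restructuring cost* of $T_1,\dots,T_m$ is $\sum_t\delta(T_t,T_{t+1})$.

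Let $A_0(j)=j+1$ and $A_k(j)=A_{k-1}^{(j+1)}(j)$, where the superscript denotes iteration. Define
$$\alpha(n,L):=\min\{k\ge1:A_k(\lfloor\log_2L\rfloor)\ge n\},\qquad\alpha(n):=\alpha(n,2).$$
Since $A_3(j)$ is at least a tower of $j$ twos, $\alpha(n,L)\le4$ for $L\ge\log^*n$.

Most of our work uses full binary trees that hold their data in the leaves. When editing such trees, deleting a root is free and creating a root over two trees costs one. To *concatenate* at most four trees is to place the nonempty ones, in order, under a fixed binary tree.

**Definition 2.1 (Schedule).** A *forest over $[a]$* is a sequence of full binary trees whose leaves, from left to right, are $1,\dots,a$. A *schedule* $F=(F_1,\dots,F_b)$ is a sequence of such forests. Its cost is
$$|F|:=\sum_t\big(\#\text{roots of }F_t+\#\text{subtrees of }F_t\text{ that are not in }F_{t-1}\big),$$
where $F_0$ is empty. We write $d_F(x,t)$ for the depth of leaf $x$ in $F_t$. Roots have depth $0$.

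Note that $|F|\ge a+b$. We need one classical construction.

**Lemma 2.2 ([GM59]).** *Lay ordered items consecutively in $[0,W)$, as intervals whose lengths are their positive weights. In the compressed binary trie of the midpoints, an item of weight $\omega$ has depth $O(1+\log(W/\omega))$.*

## 3 Forecast-Respecting Trees

This section proves Theorem 1.1 using two operations on schedules. The first makes a leaf shallow whenever a nearby leaf is shallow. The second exchanges the roles of keys and time.

**Theorem 3.1 (Smoothing).** *Let $F$ be a schedule whose trees have at most $n$ leaves each. There is a random schedule $F'$, with the same leaves and length, such that $|F'|=O(\lambda|F|)$ and, for all $x,z,t$,*
$$\mathbb E[d_{F'}(x,t)]=O\big(\lambda\, d_F(z,t)+L+\lg|x-z|\big),\qquad \mathbb E[d_{F'}(x,t)]=O(L+\lg n).$$

**Lemma 3.2 (Transposition).** *Let $F$ be a schedule of $b$ forests over $[a]$. There is a schedule $G$ of $a$ forests over $[b]$ with $|G|=O(|F|)$ and $d_G(t,x)\le2d_F(x,t)$ for all $x,t$. Every tree of $G$ has at most $a$ leaves.*

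### 3.1 Stacks

Consider a stack whose elements have nonnegative integer *labels* and positive *weights*, with total weight at most $1$. Let $e$ have weight $\omega$ and position $p$, where the top has position $1$. The *charge* of $e$ is the least of the following numbers:

- **(a)** $\log_2(p+1)$;
- **(b)** $1+\log_2(1/\omega)$;
- **(c)** $r+j+\log_2\log_2(p+3)$, for any integers $r\ge1$ and $j\ge0$ such that $e$ is the $r$-th element from the top with label greater than $j$.

The top element has charge $1$, and a push raises each charge by at most $2$.

**Lemma 3.3.** *An initially empty stack can be kept as a binary tree whose leaves are its elements in order, so that every element has depth $O(\text{its charge})$. Push and pop have amortized cost $O(1)$.*

*Proof.* **Levels.** Divide the stack, from the top, into levels $h=0,1,\dots$. Level $h$ holds between one and four *chunks* of $2^h$ consecutive elements. A push or pop adds or removes a chunk at level $0$.

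A level that reaches five chunks merges its two bottom chunks and passes the result to the next level. A level that becomes empty takes the top chunk of the next level, if there is one, and halves it. After either exchange the level holds two or three chunks, so it changes at least twice before its next exchange. Hence $N$ operations reach level $h$ at most $N/2^h$ times. An element of level $h$ has position $p\ge2^h$.

**Inside a chunk.** Let a chunk of level $h$ have weight $W$. Call an element *heavy* if its weight is at least $2^{-h/2}W$. Call it *early* if it is the $r$-th element of the chunk with label greater than $j$, for some $r,j\le h$.

Take the complete binary tree on the chunk and delete all proper ancestors of heavy or early elements. This leaves $q=O((h+1)(2^{h/2}+h^2))$ pieces. Join them by Lemma 2.2. A piece of weight $W'$ receives weight $1/q+W'/W$, plus $1/(h+1)^2$ if it is an early element. These weights sum to at most $3$. Within the chunk, the following hold.

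- Every element has depth $O(h+1)$.
- Every element has depth $O(1+\log(W/\omega))$. For heavy elements this is Lemma 2.2. For the others, $h\le2\log_2(W/\omega)$.
- The element in (c) has depth $O(r+j+\log(h+2))$, because either it is early or $h<r+j$.

To merge or halve chunks, restore the complete trees and repeat the construction. This costs $O((h+1)(2^{h/2}+h^2))$.

**Above the chunks.** Give a chunk of level $h$ and weight $W$ an interval of length $W+1/(h+1)^2$. Lay these intervals in $[0,8)$, starting from the bottom of the stack, and use the trie of Lemma 2.2. The chunk then has depth both $O(1+\log(1/W))$ and $O(\log(h+2))$. Adding the depths inside the chunk gives bounds (a), (b) and (c).

An operation that stops at level $h$ changes only the intervals of the $O(h+1)$ chunks in levels up to $h$. A trie node changes only if it lies on the old or new root path of one of these chunks. So the trie update costs $O((h+1)\log(h+2))$.

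Multiplying the costs for level $h$ by $2^{-h}$ gives a convergent series. $\square$

We next use these stacks to join sequences at constant cost while keeping logarithmic height. This is the heavy-path construction of [BCFL12].

**Definition 3.4 (The operation $\oplus$).** A sequence $P$ of $|P|$ *units* has rank $\lfloor\log_2|P|\rfloor$. It is stored as the concatenation of a left stack, a middle and a right stack, with the stack tops facing outward. A single unit is its own middle. Let $r$ be the rank of the combined sequence $P\oplus Q$.

- If $P$ and $Q$ both have rank below $r$, the new middle is their concatenation and the new stacks are empty.
- Otherwise exactly one of them has rank $r$. If it is $Q$, push $P$ onto the left stack of $Q$, with label $0$ and weight $|P|/2^{r+1}$. The other case is symmetric.

Performing or undoing $\oplus$ has amortized cost $O(1)$.

### 3.2 Smoothing a Schedule

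**Tiers.** Let $w_j=2^{2^j}$, $s=\lfloor\log_2L\rfloor$, $J=\max\{s,\lfloor\log_2\log_2n\rfloor\}$ and $k=\alpha(n,L)$. Draw $\sigma$ uniformly from $[w_J]$. The *tier* of leaf $x$ is the largest $j\in(s,J]$ such that $w_j$ divides $x+\sigma$. If there is no such $j$, the tier is $s$. The tier of a subtree is the largest tier of its leaves.

**Observation 1.** For $s<j\le J+1$, an interval of leaves within one tree of $F$ that has no leaf of tier at least $j$ has fewer than $w_j$ leaves.

For $j=J+1$ this holds because $w_{J+1}>n$.

Spending a constant at every tier would cost $\log\log n$ per operation. To avoid this, we arrange the tiers in a shallow tree.

**Lemma 3.5.** *There is an ordered tree of height at most $k$ on $\{s,\dots,J\}$, numbered in preorder, in which node $j$ has at most $j+1$ children.*

*Proof.* By induction on $k$, we build such a tree on $[a,b)$ whenever $a<b\le A_k(a)$. For $k=0$ it is a single node.

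For $k\ge1$, take $a$ as the root and set $a_0=a+1$ and $a_{i+1}=A_{k-1}(a_i)$. Then $a_{a+1}\ge A_k(a)\ge b$. Attach to the root the trees of height at most $k-1$ on the nonempty sets $[a_i,a_{i+1})\cap[a,b)$, for $0\le i\le a$.

The lemma follows because $J+1\le A_k(s)$. $\square$

The *chain* of a tier $\ell$ is its path $s=j_0<j_1<\dots<j_h=\ell$ from the root of this tree.

**Observation 2.** Suppose $a<b$ and their chains share exactly $j_0,\dots,j_i$. Then the chain of $b$ has a next entry $c$, and $c>a$.

Indeed, $b$ is not an ancestor of $a$, so $c$ exists. The descendants of $c$ form an interval that starts at $c$, contains $b$ and omits $a$.

**The representation.** Let $v$ be a subtree of $F$ whose tier $\ell$ has chain $j_0,\dots,j_h$. We partition its leaves as follows.

- The *core* runs from the first to the last leaf of tier $\ell$. We assign it tier $\ell$.
- For $1\le i\le h$, *left slot $i$* starts at the first leaf of tier at least $j_{i-1}$ and stops just before the first leaf of tier at least $j_i$. It may be empty. We assign it tier $j_i$.
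- The *right slots* are defined in the same way from the right end.

Each slot is a stack whose top faces outward. The core is a sequence built by $\oplus$. Stack elements and core units are themselves trees.

Using Lemma 2.2 with weights $1/i^2$, fix a binary tree on $1,\dots,k$ in which leaf $i$ has depth $O(\log(i+1))$. The *wing* on a set of left slots is the tree that its nonempty slots induce in this fixed shape. Wings of right slots use the mirror shape. Cutting a wing at an index, gluing a prefix to a suffix, or replacing one slot alters only $O(1)$ root paths. Each of these operations therefore costs $O(\lambda)$.

The tree $R(v)$ is the concatenation of the left wing, the core and the right wing. For a single leaf, the core is that leaf and all slots are empty. If $v$ has left child $A$ and right child $B$, we obtain $R(v)$ from $R(A)$ and $R(B)$ by a *join*.

1. *Equal tiers.* Keep the left wing of $A$ and the right wing of $B$. Concatenate the right wing of $A$ and the left wing of $B$ into one new unit $u$. The new core is $(\mathrm{core}(A)\oplus u)\oplus\mathrm{core}(B)$, where $u$ is skipped if it is empty.

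2. *The tier of $A$ is smaller.* Let the two chains share exactly $j_0,\dots,j_i$. Form one element $e$ by concatenating four parts:
   - the wing on the left slots of $A$ with index above $i$;
   - the core of $A$;
   - the right wing of $A$;
   - the wing on left slots $1,\dots,i$ of $B$.

   Its label is the tier of $A$, and its weight is its number of leaves divided by $n$. Push $e$ onto left slot $i+1$ of $B$. The new left wing has slots $1,\dots,i$ from $A$ and the later slots from $B$. Keep the core and the right wing of $B$.

3. *The tier of $B$ is smaller.* This is the mirror image of case 2.

In case 2, $A$ has a leaf of tier at least $j_i$. By Observation 2, it has no leaf whose tier reaches the next entry of the chain of $B$. So the new slots are exactly those prescribed for $v$. Moreover, the label of $e$ is the largest tier of a leaf in $e$.

A join is undone by reversing its steps. A join and its undoing both have amortized cost $O(\lambda)$.

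**Observation 3.** A root-to-leaf path in $R(v)$ meets slots and cores in nonincreasing order of tier. It meets at most one slot and one core of each tier.

This is because a unit in a core of tier $\ell$ is either a leaf or is made of slots of tier at most $\ell$. Likewise, an element with label $\ell$ is made of slots and a core of tier at most $\ell$, and it lies in a slot of tier above $\ell$.

**Nominal depth.** The shape of a stack depends on its history, so we work with an upper bound that does not. The *nominal depth* $D(v,x)$ is a sum along the path to $x$ in $R(v)$. It counts

- $1$ for each concatenation;
- $\log_2(i+1)$ for each wing that the path leaves through slot $i$;
- the charge of each stack element entered, including the stacks inside cores.

It depends only on $v$, $x$ and $\sigma$. By Lemma 3.3, the true depth is $O(D(v,x))$.

**Lemma 3.6.** *If $A$ is the child of $v$ that contains $x$, then $D(v,x)\le D(A,x)+O(\lambda)$.*

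*Proof.* Slots keep their indices during a join. The path to $x$ gains at most one wing, $O(1)$ concatenations and $O(1)$ stack elements that have just been pushed. The join makes at most two pushes, and each raises the charges in one stack by at most $2$. $\square$

Now we bound the nominal depth near the ends of a subtree.

**Lemma 3.7.** *If $x$ is among the first or last $d$ leaves of $v$, then $\mathbb E[D(v,x)]=O(L+\log(d+1))$.*

*Proof.* By symmetry, consider the first $d$ leaves. Let $I$ be the interval from the first leaf of $v$ through $x$, and let $j$ be the largest tier in $I$. We first show that $D(v,x)=O(2^j)$.

*Tiers $c\le j$.* A slot of tier $c$ has fewer than $w_c$ leaves. By charge (a) it contributes $O(2^c)$, including the wing above it.

A core of tier $c$ has fewer than $w_{c+1}$ units. By charge (b), descending in it from rank $r$ to rank $r'<r$ contributes $O(r-r')$. So the core contributes $O(2^c)$.

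By Observation 3, the total for these tiers is $O(2^j)$.

*Tiers $c>j$.* A core of tier $c$ begins with a leaf of tier $c$. A right slot of tier $c$ directly follows a leaf of $v$ of tier at least $c$. Neither can contain $x$, since $I$ has no such leaf.

A left slot of tier $c$ begins with a leaf whose tier is at least the parent of $c$. If the slot contains $x$, that parent is at most $j$. By Lemma 3.5 and Observation 3, the path meets at most $\sum_{a\le j}(a+1)=O(j^2)$ such slots. Each has index at most $j+1$.

Fix one such slot, and let $e$ be its element that contains $x$. The elements above $e$ lie inside $I$, so their labels are at most $j$. The position of $e$ is at most $|I|<w_{j+1}$. There are two cases.

- If the label of $e$ exceeds $j$, charge (c) with $r=1$ is $O(j)$.
- Otherwise charge (a) is $O(2^j)$. This case occurs at most once on the path, because everything inside $e$ has tier at most $j$.

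The total for these tiers is $O(j^3+2^j)=O(2^j)$.

*Expectation.* For $c>s$, a union bound gives $\Pr[j\ge c]\le d/w_c$. Hence
$$\mathbb E[2^j]\le2^s+\sum_c2^c\min\{1,d/w_c\}=O(L+\log(d+1)).\qquad\square$$

*Proof of Theorem 3.1.* Let $F'_t$ consist of $R(v)$ for each root $v$ of $F_t$. To pass from $F'_{t-1}$ to $F'_t$, first undo, from the top down, the joins of the subtrees that disappear. Then perform, from the bottom up, the joins of the new subtrees. In total there are at most $|F|$ joins and at most as many undos. So $|F'|=O(\lambda|F|)$.

Let $v$ be the root above $x$ in $F_t$. Lemma 3.7 with $d=n$ gives the second depth bound. For the first bound, there are three cases.

- If $z$ lies outside $v$, then $x$ is within $\min\{|x-z|,n\}$ of an end of $v$. Apply Lemma 3.7.
- If $z\ne x$ lies in $v$, let $u$ be the child of their lowest common ancestor that contains $x$. Then $u$ has depth at most $d_F(z,t)$, and $x$ is within $|x-z|$ of an end of $u$. Apply Lemma 3.7 to $u$, and Lemma 3.6 to each edge above $u$.
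- If $z=x$, argue in the same way with $u$ the leaf $x$. $\square$

### 3.3 Exchanging Keys and Time

While a subtree rests unchanged, it occupies a rectangle of leaves and times. The depth of leaf $x$ at time $t$ counts the rectangles over the point $(x,t)$, and this count treats the two axes alike. To read the rectangles as trees along the other axis, we must first limit their numbers of parents.

*Proof of Lemma 3.2.* We group the nodes of $F_1,\dots,F_b$ into *versions*, in increasing order of $t$ and from the top down. A node $v$ of $F_t$ continues the version of the identical subtree in $F_{t-1}$ if both conditions below hold. Otherwise it starts a new version.

1. The subtree $v$ occurs as a non-root in both $F_{t-1}$ and $F_t$, and $a$ does not divide $t-1$.
2. The parent of $v$ continues its version, or the version of $v$ has so far had at most two parent versions.

If a node continues its version, then so do its children. The versions therefore have the following properties.

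- Each non-leaf version has two fixed child versions.
- A root version lives for one step.
- The lifetime of any other version is an interval, and it is the disjoint union of the lifetimes of at most three parent versions.
- No version lives for more than $a$ steps.

Let $V$ be the number of versions. Condition 1 fails only for new subtrees, for roots of $F_t$ or $F_{t-1}$, and at every $a$-th step. This accounts for at most $2|F|+2(a+b)\le4|F|$ versions. Every other new version replaces a version that had three parents. There are at most $2V$ parent–child pairs, so this happens at most $2V/3$ times. Hence $V\le12|F|$.

Let the nodes of $G_x$ be the versions that contain leaf $x$. The children of a version in $G_x$ are its parent versions, in time order. The leaves of $G_x$ are then the root versions, one for each time $t$, and we name each by its time. The roots of $G_x$ are the versions of the leaf $x$. Leaf $t$ has depth $d_F(x,t)$.

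Suppress unary nodes and split ternary nodes in a fixed way. This at most doubles the depths.

A version belongs to $G_x$ for a contiguous range of $x$, and its subtree in $G_x$ is the same throughout this range. So it accounts for at most two new subtrees and at most one root in all of $G$. Thus $|G|\le3V$. $\square$

We can now prove the main structural theorem.

*Proof of Theorem 1.1.* **From the execution to a schedule.** Let $Q_t$ be the set touched at time $t$. In $F_t$, each key of $Q_t$ is a one-leaf tree. Each untouched subtree hanging from $Q_t$ becomes one more tree, by recursively replacing a node $x$ with subtrees $A,B$ by the concatenation of $A$, the leaf $x$, and $B$.

The forest $F_t$ has $O(|Q_t|)$ roots. For $t>1$ it has at most $2|Q_{t-1}|$ new subtrees. Hence $|F|=O(C)$, and $d_F(y_i,i)=0$ for all $i$.

**Smoothing.** Transpose $F$. The resulting trees have at most $n$ leaves, so Theorem 3.1 applies. Smooth, and transpose back. This gives a schedule $H$ with $|H|=O(\lambda C)$ and
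$$\mathbb E[d_H(y_i,t)]=O(L+\lg|t-i|),\qquad\mathbb E[d_H(x,t)]=O(L+\lg n).$$
For (ii), smooth $H$ once more with an independent shift, and take $z=y_i$ in Theorem 3.1. The result has cost $O(\lambda^2C)$ and the depths claimed in (ii).

**From the schedule to BSTs.** At time $t$, give key $x$ the weight
$$\mu_t(x)=\frac1n+\sum_i\big(1+|x-y_i|+|t-i|\big)^{-3}.$$
These weights sum to $O(1)$. Join the trees of the $t$-th forest by Lemma 2.2, weighting each tree by the total weight of its leaves. This adds $O(\min_i\lg(|x-y_i|+|t-i|))$ to the depth of $x$.

Label every internal node with the last leaf of its left subtree. The internal nodes then form a BST on $[n-1]$. Make it the left subtree of a root $n$, and call the result $T_t$. Key $x$ lies at most one level deeper than leaf $x$ did. Finally, $\delta(T_{t-1},T_t)$ is at most the number of roots and new subtrees of the $t$-th forest. $\square$

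## 4 Near Dynamic Optimality given Access Times

This section proves Theorem 1.3. Two difficulties remain. The algorithm does not know how the clock drifts, and the forecast may be more expensive than the true sequence.

**Definition 4.1 (Disorder).** For $h:[m]\to[m]$, let
$$\mathrm{dis}(h):=\min_\varphi\sum_t\lg|h(t)-\varphi(t)|,$$
where $\varphi:[m]\to[m]$ is nondecreasing. Note that $\mathrm{dis}(h)\ge m$.

We handle drift by walking back and forth along the precomputed trees.

**Lemma 4.2 (Tracking).** *Let $T_1,\dots,T_m$ be random BSTs with expected restructuring cost $K$, and let hints $h(1),\dots,h(m)\in[m]$ arrive online. One can choose online positions $p_1,\dots,p_m$, independent of the random trees, such that*
$$\sum_t\lg|h(t)-p_t|+\sum_t\mathbb E[\delta(T_{p_t},T_{p_{t+1}})]=O(K+\mathrm{dis}(h)).$$

*Proof.* Put $\kappa_1=0$ and $\kappa_{p+1}=\kappa_p+1+\mathbb E[\delta(T_p,T_{p+1})]$. Then $\kappa_m\le K+m$.

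Keep an index $p$ and a real point $u$, initially $1$ and $0$. At time $t$, output $p_t=p$ and set $g_t=\lg|h(t)-p|$. Move $u$ toward $\kappa_{h(t)}$ by $g_t$, stopping if it arrives. Whenever $u$ reaches $\kappa_{p+1}$ or $\kappa_{p-1}$, change $p$ to that index. Between consecutive changes, $u$ crosses a whole gap. So the expected restructuring cost is at most $\sum_tg_t$.

Let $\varphi$ attain $\mathrm{dis}(h)$, and use the potential $|u-\kappa_{\varphi(t)}|$. Because $\varphi$ is monotone, its initial value and its later changes add at most $\kappa_m$ to the potential in total. Write $e=|h(t)-\varphi(t)|$ and $\Delta=|h(t)-p_t|$.

- If $\Delta\le2e+8$, then $g_t\le4\lg e$. The move raises the potential by at most $g_t$.
- Otherwise $\kappa_{h(t)}$ and $\kappa_{\varphi(t)}$ lie on the same side of $u$. Both are at distance at least $\Delta-e-1\ge\Delta/2+3\ge g_t$ from $u$. The move lowers the potential by exactly $g_t$.

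Therefore $\sum_tg_t\le\kappa_m+8\,\mathrm{dis}(h)$. $\square$

For the second difficulty, we replace the forecast by a cheap sequence close to it. This requires disorder to behave like a metric.

**Lemma 4.3.** *For permutations $\pi,\rho$ of $[m]$,*
$$\mathrm{dis}(\rho\circ\pi)=O(\mathrm{dis}(\rho)+\mathrm{dis}(\pi)),\qquad\mathrm{dis}(\pi^{-1})=O(\mathrm{dis}(\pi)).$$

*Proof.* For a nondecreasing $\psi:\{0,\dots,m\}\to[0,m]$, let $M(i)=\max_{j\ne i}|\psi(i)-\psi(j)|/|i-j|$. We bound $M$ by the Hardy–Littlewood covering argument.

Every $i$ with $M(i)>\tau$ is an endpoint of an interval on which $\psi$ has average slope above $\tau$. A minimal subfamily of these intervals with the same union covers each point at most twice. Its total length is thus at most $2m/\tau$, and it contains at most $4m/\tau$ integers. Summing over $\tau=1,2,4,\dots$ gives
$$\sum_i\log_2(1+M(i))=O(m).\tag{1}$$
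We also use $\lg(a+b)\le\lg a+\lg b$ and $\lg(Md)\le\lg d+\log_2(1+M)$. Let $\varphi$ attain $\mathrm{dis}(\pi)$.

For the composition, let $\psi$ attain $\mathrm{dis}(\rho)$ and set $\psi(0)=\psi(1)$. With $i=\pi(t)$,
$$|\rho(i)-\psi(\varphi(t))|\le|\rho(i)-\psi(i)|+M(i)\,|i-\varphi(t)|.$$
The map $\psi\circ\varphi$ is nondecreasing. Apply $\lg$, sum over $t$, and use (1).

For the inverse, let $\psi(i)=|\{t:\varphi(t)\le i\}|$. Then $\psi(\varphi(t)-1)<t\le\psi(\varphi(t))$. With $i=\pi(t)$, this gives
$$|\pi^{-1}(i)-\psi(i)|\le M(i)\,(|i-\varphi(t)|+1).$$
Sum as before, using $\max\{\psi,1\}$ as the nondecreasing map. $\square$

**Theorem 4.4 (Formal Version of Theorem 1.3).** *There is a randomized online BST algorithm with the following guarantee. For every forecast, sequence $X$ and online pairing, and for every integer $L\ge2$ at once, its expected cost is*
$$O\big((1+\log\alpha(n,L))\cdot\mathrm{OPT}(X)+Lm+\mathrm{Err}\big).$$

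*Proof.* Write $\lambda_L=1+\log_2\alpha(n,L)$. For $Z\in[n]^m$ and a permutation $\rho$, let $B(Z,\rho)$ count the positions $i$ with $y_i\ne z_{\rho(i)}$. Before the first access, the algorithm chooses a triple $(L^*,Z,\rho)$ that minimizes
$$V=\lambda_{L^*}\mathrm{OPT}(Z)+L^*m+\mathrm{dis}(\rho)+B(Z,\rho)\lg n.$$
It applies Theorem 1.1(i), with parameter $L^*$, to an optimal execution of $Z$. It then runs Lemma 4.2 with the hint $h(t)=\rho(\pi(t))$ for a paired access and $h(t)=1$ for an unpaired one. It searches for $x_t$ in $T_{p_t}$.

For the analysis, extend $\pi$ arbitrarily to a permutation. Then $\mathrm{dis}(\pi)\le\mathrm{Err}$. The triple $(L,X,\pi^{-1})$ was a candidate in the minimization, and $B(X,\pi^{-1})\le U$. By Lemma 4.3,
$$V=O(\lambda_L\mathrm{OPT}(X)+Lm+\mathrm{Err}).\tag{2}$$
The same lemma gives
$$\mathrm{dis}(h)\le\mathrm{dis}(\rho\circ\pi)+U\lg n=O(V+\mathrm{Err}).$$
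The trees $T_1,\dots,T_m$ have restructuring cost $O(V)$. So by Lemma 4.2, the algorithm's expected restructuring cost and the sum $\sum_t\lg|h(t)-p_t|$ are both $O(V+\mathrm{Err})$.

The positions $p_t$ do not depend on the coins, so the depth bounds of Theorem 1.1(i) apply to the searches.

- If $x_t=z_{h(t)}$, the expected search cost is $O(L^*+\lg|h(t)-p_t|)$.
- There are at most $U+B(Z,\rho)$ other searches. Each has expected cost $O(L^*+\lg n)$.

The total is $O(V+\mathrm{Err})$, and (2) completes the proof. $\square$

**Remark 4.5.** The oracle need only look $O(n)$ steps ahead. Cut time into windows of between $n$ and $2n$ accesses, and request a forecast at the start of each. The optima of the windows sum to at most $\mathrm{OPT}(X)$. So the theorem holds with the sum of the windows' errors.

### 4.1 Robustness Guarantees

We always have $\mathrm{Err}\le m\lg n$ and $\mathrm{OPT}(X)=O(m\log n)$. Taking $L=\lceil\lg n\rceil$ in Theorem 4.4 shows that the expected cost is $O(m\log n)$ under any forecast.

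The optimum is robust as well. Running the same algorithm with $L^*=L$, $Z=Y$ and $\rho$ the identity gives the following bound.

**Corollary 4.6 (Stability of the Optimum).** *If $x_t=y_{\pi(t)}$ for a permutation $\pi$, then*
$$\mathrm{OPT}(X)=O(\lambda\,\mathrm{OPT}(Y)+Lm+\mathrm{dis}(\pi)).$$
*By Lemma 4.3, the same bound holds with $X$ and $Y$ exchanged.*

For example, move each access $i$ of $Y$ by at most $\eta_i$ along a real time axis, and read off the new order. Rounding the new times into $[m]$ gives a map $\varphi$, so $\mathrm{dis}(\pi)=O(\sum_i\lg\eta_i)$. If the average of $\lg\eta_i$ is bounded, the optimum changes by a factor of at most $O(1+\log\alpha(n))$.

The logarithm in the corollary is necessary. Let $Y=(1,\dots,n)$, and let $X$ apply bit reversal within each block of $d$ consecutive keys, where $d\le n$ are powers of two. Every access moves by less than $d$, and $\mathrm{OPT}(Y)=O(n)$. Wilber's first bound, summed over the blocks, gives $\mathrm{OPT}(X)=\Omega(n\log d)$ [Wil89].

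### 4.2 Analysis of Other Variations

The treap of [CC22, Theorem 1.4] changes only the priority of the accessed key. One might hope that a better oracle would take this simpler scheme further. It cannot reach even the dynamic finger bound.

**Theorem 4.7.** *Consider a treap that changes only the priority of the accessed key, with full knowledge of the future. On the scan $1,\dots,n$ repeated at least twice, it pays $\Omega(\log n)$ per access on average. The optimal cost and the dynamic finger bound are both $O(1)$ per access.*

*Proof.* Let $T$ be the treap between two consecutive scans. A key $y$ is an ancestor of $x$ exactly when it has the largest priority in the interval from $x$ to $y$.

The smaller ancestors of $x$ in $T$ are thus determined by the priorities of $1,\dots,x$. These do not change between the update of $x$ in the first scan and the end of that scan. So the same keys were ancestors of $x$ just after its update, and they were touched then.

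The larger ancestors are determined by the priorities of $x,\dots,n$. These do not change in the second scan before $x$ is accessed. So those ancestors are touched by that access.

The two scans therefore cost at least $\sum_x\mathrm{depth}_T(x)=\Omega(n\log n)$. The upper bounds for scans are standard. $\square$

## 5 Near Dynamic Optimality given Rough Keys and Times

This section proves Theorem 1.4. Each access $x_t$ now arrives with an unused forecast position $\pi(t)$, whose key may differ from $x_t$. The choice $\pi(t)=t$ needs no further advice. Define
$$\mathrm{Err}_2(X,Y,\pi):=\mathrm{dis}(\pi)+\sum_t\lg|x_t-y_{\pi(t)}|.$$

**Theorem 5.1 (Formal Version of Theorem 1.4).** *For each integer $L\ge2$, there is a randomized online BST algorithm with expected cost*
$$O\big(\lambda^2\,\mathrm{OPT}(X)+\lambda Lm+\lambda\,\mathrm{Err}_2(X,Y,\pi)\big).$$

*Proof.* Let $E=\mathrm{Err}_2(X,Y,\pi)$. The algorithm chooses a sequence $Z$ and a permutation $\rho$ that minimize
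$$V=\lambda\,\mathrm{OPT}(Z)+\mathrm{Err}_2(Y,Z,\rho).$$
The candidate $(X,\pi^{-1})$ and Lemma 4.3 show that $V=O(\lambda\,\mathrm{OPT}(X)+E)$.

Apply Theorem 1.1(ii) to an optimal execution of $Z$, and track the trees with the hints $h=\rho\circ\pi$. Lemma 4.3 and the subadditivity of $\lg$ give
$$\mathrm{dis}(h)+\sum_t\lg|x_t-z_{h(t)}|=O(V+E).$$

The trees have restructuring cost $O(\lambda V)$. We run the procedure of Lemma 4.2 with the gaps rescaled to
$$\kappa_{p+1}-\kappa_p=1+\mathbb E[\delta(T_p,T_{p+1})]/\lambda.$$
The potential argument uses only that every gap is at least $1$. Now $\kappa_m=O(V)$, so $\sum_t\lg|h(t)-p_t|=O(V+E)$. The expected restructuring cost is at most $\lambda$ times this sum.

By Theorem 1.1(ii) with $i=h(t)$, the search for $x_t$ in $T_{p_t}$ has expected cost
$$O\big(\lambda(L+\lg|h(t)-p_t|)+\lg|x_t-z_{h(t)}|\big).$$
The total is $O(\lambda(V+E+Lm))$, as claimed. $\square$

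## 6 Conclusion

A rough forecast of when each key will be accessed brings a BST within a factor $O(\log\alpha(n))$ of the dynamic optimum, with each access paying the logarithm of its own error. The reason is structural: every execution can be smoothed in time and in key space at almost no cost.

Two questions remain open. The first is whether Corollary 4.6 holds with $\lambda$ and $L$ both constant. The second is whether a forecast horizon much shorter than $n$ supports a similar guarantee.
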